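# Tensor Decomposition Without Bounded Iterates: Exponentially Flat Valleys and the Worst Case of Sequential Local Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential local optimization (SLO) methods of Zhang and Hong find an $\epsilon$-stationary point within distance $\mathcal O(\epsilon^{-1/2})$ of the initial point. This radius is known to be nearly tight for specially designed objectives. We ask whether it is smaller for tensor decomposition, the first application that motivated SLO, and show that in general it is not. For every $N$ we construct a third-order tensor of border rank $m=87N+84$ whose best rank-$m$ fit with factors of norm at most $R$ has squared error $\Theta(R^{-6/2^N})$. Its order of approximation is exactly $2^N$, so the exponential upper bound of Lehmkuhl and Lickteig cannot be made polynomial. Consequently, the exponents in the radius bound of SLO, and in the iteration bound of its projected and truncated gradient subroutines, cannot be lowered even for symmetric tensor decomposition. The construction rests on a universality theorem that transfers the local behavior of any integer polynomial map to the low-rank approximations of a single tensor.

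## 1 Introduction

This paper studies how far a first-order method must travel when it fits a low-rank tensor. A point $x$ is called $\epsilon$-stationary if $\|\nabla f(x)\|^2\le\epsilon$. Two objectives are of interest.

**Example 1.1 (CP decomposition).** Given a tensor $\mathcal T$ of order $k$ and a rank $m$, minimize
$$f(x)=\Big\|\mathcal T-\sum_{p=1}^m x_p^{(1)}\otimes\cdots\otimes x_p^{(k)}\Big\|^2. \tag{1}$$
The *border rank* of $\mathcal T$ is the least $m$ for which $\inf f=0$.

**Example 1.2 (Symmetric decomposition).** Given a symmetric tensor $\hat{\mathcal T}$ of odd order $k$, minimize
$$\hat f(y)=\Big\|\hat{\mathcal T}-\sum_{j=1}^{\hat m}y_j^{\otimes k}\Big\|^2. \tag{2}$$

Both objectives are polynomials of degree $2k$, and neither has a globally Lipschitz gradient. Problem (2) is the leading example and the main test problem of Zhang and Hong [1]. Their analysis keeps the iterates within distance $\mathcal O(\epsilon^{-1/2})$ of the start. For projected gradient descent (PGD) and truncated gradient descent (TGD), it gives $\mathcal O(\epsilon^{-k})$ iterations on (2). They expect the actual radius to be much smaller in practice. Does the multilinear structure of these problems guarantee a better exponent?

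**Existing Works.** The infimum of (1) need not be attained, and then the factors diverge as the fit improves [3, 5, 6]. In algebraic complexity this divergence is measured by the *order of approximation*. For a third-order tensor of border rank $m$, it is the least $h$ such that
$$\sum_{p=1}^m x_p(t)\otimes y_p(t)\otimes z_p(t)=t^h\mathcal T+\mathcal O(t^{h+1}) \tag{3}$$
for some polynomial vectors $x_p,y_p,z_p$. Two gaps in the literature leave our question open.

**(1).** The lower bounds on the radius in [1], and in Zhang's later analysis of the Bregman proximal gradient (BPG) method [2], use objectives with a tail like $1/\log x$. These are not polynomials. For deep matrix factorization, a recent gradient inequality has an exponent that depends only on the depth, provided the outer factors are bounded [18]. One might similarly hope for an exponent for tensors that depends only on $k$.

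**(2).** Lehmkuhl and Lickteig [7] bounded the order of approximation by an exponential function of the number of unknowns. To our knowledge, no superpolynomial lower bound was known. The universality theorems of Shitov [8] and of Schaefer and Štefankovič [9] concern exact decompositions and do not control divergent approximations. Bläser et al. [10] treat limits for a different quantity, the completion rank.

**Contributions.**

- We prove a universality theorem for approximate decompositions, which tracks both the error and the size of the summands up to constants (Theorem 3.5).
- We obtain tensors of border rank $m$ whose order of approximation is $2^{\Omega(m)}$ (Theorem 4.1 and Corollary 4.2).
- With $\delta=2k/2^N$, the nearest $\epsilon$-stationary point of (1) with small loss lies at distance $\Theta(\epsilon^{-1/(2+2\delta)})$ (Theorem 4.3). The tensor does not depend on $\epsilon$, and the bound applies to every algorithm.
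- On an instance of (2), PGD, TGD and BPG need $\Omega(\epsilon^{-k/(1+\delta)})$ iterations (Theorem 5.1).

Several ingredients are borrowed. Perturbing a vanishing sum of rank-one tensors goes back to [3, 4], and tensors of the resulting shape appear in [11, 12]. Recovering a decomposition from the rank-one matrices in a slice space is standard [13]. Encoding arithmetic by incidences is due to von Staudt and underlies [14, 16]. Repeated squaring by such constructions appears in [15]. Our work is to force *every* approximate decomposition to contain such an encoding.

## 2 The rigid identity framework

This section gives a condition under which all good approximations of a tensor are perturbations of one prescribed identity. Section 3 verifies the condition.

### 2.1 The basic definitions

Constants in $\mathcal O,\Omega,\Theta$ may depend on the tensor under construction. The error $\eta>0$ is always assumed to be below a sufficiently small constant. The distance between two subspaces is the norm of the difference of their orthogonal projectors.

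The *third slice space* of a third-order tensor is the space of matrices obtained by contracting its third factor with linear forms. The first slice space is defined likewise. We use the following observation for both.

Suppose that the third slice space $\mathcal S$ of $\mathcal T$ has dimension $m$, and that $\mathcal T'=\sum_{p=1}^m x_p\otimes y_p\otimes z_p$ is within $\eta$ of $\mathcal T$. The corresponding flattening of $\mathcal T'$ has rank at most $m$, and its $m$-th singular value is bounded below. Hence
$$\text{the matrices }x_p\otimes y_p\text{ form a basis of a space within }\mathcal O(\eta)\text{ of }\mathcal S. \tag{4}$$

### 2.2 Rigid identities

Let $a_p,b_p,c_p$, $1\le p\le m$, be nonzero vectors that span Euclidean spaces $A,B,C$ respectively and satisfy
$$\sum_p a_p\otimes b_p\otimes c_p=0. \tag{5}$$
Write $\mathcal U=\operatorname{span}\{a_p\otimes b_p\}$ and $\mathcal V=\operatorname{span}\{b_p\otimes c_p\}$.

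**Condition 2.1 (Rigidity).**

- **(R1).** Every linear relation among the $a_p\otimes b_p$ has coefficients $\ell(c_p)$ for some $\ell\in C^*$. Every linear relation among the $b_p\otimes c_p$ has coefficients $\ell(a_p)$ for some $\ell\in A^*$.
- **(R2).** The $a_p$ are pairwise nonparallel. Every rank-one matrix in $\mathcal U$ is a multiple of some $a_p\otimes b_p$. For each $p$, we have $\mathcal U\cap(a_p\otimes B+A\otimes b_p)=\mathbb R\,a_p\otimes b_p$.
- **(R3).** If a linear map $\Xi:C\to C$ satisfies $b_p\otimes\Xi c_p\in\mathcal V$ for all $p$, then $\Xi$ is a multiple of the identity.

Let $E=\mathbb R^m$ have basis $e_p$. For any $S\in A\otimes B\otimes C$, define a tensor in $(A\oplus E)\otimes(B\oplus E)\otimes(C\oplus E)$ by
$$\mathcal T=S+\sum_p\big(e_p\otimes b_p\otimes c_p+a_p\otimes e_p\otimes c_p+a_p\otimes b_p\otimes e_p\big). \tag{6}$$

### 2.3 Approximation analysis of the framework

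**Lemma 2.2 (Forced form).** Under Condition 2.1, the tensor (6) has border rank at least $m$. If a sum $\mathcal T'$ of $m$ rank-one tensors is within $\eta$ of $\mathcal T$, then its summands can be indexed and written as $s^{-1}x_p\otimes y_p\otimes z_p$, where
$$x_p=a_p+\mathcal O(\eta),\quad y_p=b_p+\mathcal O(\eta),\quad z_p=c_p+\mathcal O(\eta),\quad 0<|s|=\mathcal O(\eta).$$

*Proof.* Write $\mathcal T'=\sum_p x_p\otimes y_p\otimes z_p$.

**Part I: the first two factors.** The third slice space of $\mathcal T$ is
$$\mathcal S_3=\mathcal U+\Big\{S(\ell)+\sum_p\ell(c_p)(e_p\otimes b_p+a_p\otimes e_p):\ \ell\in C^*\Big\},$$
where $S(\ell)$ denotes contraction. If $\ell\neq0$, then (5) shows that at least two of the numbers $\ell(c_p)$ are nonzero. The $A\otimes E$ block of the corresponding matrix then has rank at least two. Since (R1) gives $\dim\mathcal U=m-\dim C$, we obtain $\dim\mathcal S_3=m$. This proves the bound on the border rank.

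The $A\otimes E$ block has rank at most one for a rank-one matrix, and also for a matrix $a_p\otimes y+x\otimes b_p$. Such a matrix can therefore belong to $\mathcal S_3$ only if it belongs to $\mathcal U$.

Let $\Sigma$ be the compact manifold of rank-one matrices of unit norm. By (R2), the set $\Sigma\cap\mathcal S_3$ consists of the normalizations of $\pm a_p\otimes b_p$. At each of these points, the tangent space of $\Sigma$ meets $\mathcal S_3$ only in $0$. Consequently,
$$\operatorname{dist}(W,\Sigma\cap\mathcal S_3)=\mathcal O(\operatorname{dist}(W,\mathcal S_3))\qquad\text{for }W\in\Sigma.$$
By (4), each normalized $x_p\otimes y_p$ is within $\mathcal O(\eta)$ of one of these points.

Suppose that two of them were close to the same point, after a change of sign if necessary. Their difference is nonzero by (4). Its direction would be within $\mathcal O(\eta)$ of both $\mathcal S_3$ and the tangent space, which is impossible for small $\eta$. We may therefore reindex and rescale so that $x_p=a_p+\mathcal O(\eta)$ and $y_p=b_p+\mathcal O(\eta)$.

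**Part II: the third factor.** Put $\Gamma=\max_p\|z_p\|$. The $E\otimes B\otimes C$ block of $\mathcal T'$ is $\mathcal O(\eta\Gamma)$, whereas that of $\mathcal T$ is nonzero. Thus $1=\mathcal O(\eta\Gamma)$, and
$$\sum_p a_p\otimes b_p\otimes z_p=\mathcal T'+\mathcal O(\eta\Gamma)=\mathcal O(\eta\Gamma). \tag{7}$$
The first slice space of $\mathcal T$ is
$$\mathcal S_1=\mathcal V+\Big\{S(\ell)+\sum_p\ell(a_p)(e_p\otimes c_p+b_p\otimes e_p):\ \ell\in A^*\Big\}.$$
Here the $E\otimes C$ block is nonzero whenever $\ell\ne0$. Hence $\dim\mathcal S_1=m$ by (R1), and (4) gives
$$\operatorname{dist}(b_p\otimes z_p,\mathcal S_1)=\mathcal O(\eta\Gamma)\quad\text{for all }p. \tag{8}$$

Equations (7) and (8) say that $(z_p)$ solves a fixed homogeneous linear system up to $\mathcal O(\eta\Gamma)$. Consider an exact solution. The matrix $b_p\otimes z_p$ has zero $E\otimes C$ block, so it lies in $\mathcal V$, and $z_p\in C$. Then (R1) gives $z_p=\Xi c_p$ for a linear map $\Xi$, which is scalar by (R3).

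Our approximate solution therefore satisfies $z_p=\theta c_p+\mathcal O(\eta\Gamma)$ for some $\theta$, and $|\theta|=\Theta(\Gamma)$. Set $s=1/\theta$ and replace $z_p$ by $sz_p$. ∎

## 3 A rigid identity for any polynomial map

Let $F:\mathbb R^n\to\mathbb R^r$ satisfy $F(0)=0$ and be computed by a program with $N$ gates. Each gate is a product or a difference whose operands are inputs, earlier gates, or the constants $0$ and $1$. The outputs $F_1,\dots,F_r$ are distinct gates.

### 3.1 The ruler construction

We use labelled points of the projective plane. Different labels may have the same position. Start with
$$\mathsf O=(0,0,1),\quad \mathsf X=(1,0,0),\quad \mathsf Y=(0,1,0),\quad \mathsf I=(1,1,1).$$
Write $\mathsf{AB}\wedge\mathsf{CD}$ for the intersection of two lines, and construct $\mathsf J=\mathsf{OI}\wedge\mathsf{XY}=(1,1,0)$.

A number $u$ is represented by $\mathsf P_u=(u,u,1)$. The constants use the labels $\mathsf O$ and $\mathsf I$, and each input $\xi_j$ gets its own label. Each gate adds three labels, by one of the following rules:
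$$\begin{aligned}
\mathsf Z&=\mathsf P_v\mathsf X\wedge\mathsf{IY}=(1,v,1),&\mathsf Z'&=\mathsf{OZ}\wedge\mathsf P_u\mathsf Y=(u,uv,1),&\mathsf P_{uv}&=\mathsf Z'\mathsf X\wedge\mathsf{OI};\\
\mathsf Z&=\mathsf P_u\mathsf X\wedge\mathsf P_v\mathsf Y=(v,u,1),&\mathsf Z'&=\mathsf{ZJ}\wedge\mathsf{OY}=(0,u-v,1),&\mathsf P_{u-v}&=\mathsf Z'\mathsf X\wedge\mathsf{OI}.
\end{aligned}$$
For all $u,v$, each line here joins distinct points and each intersection involves distinct lines. Let $\pi_{\mathsf Z}(\xi)\in\mathbb R^3$ be the vector of the label $\mathsf Z$ on input $\xi$.

We record three kinds of *triples*:

- $(\mathsf O,\mathsf I,\mathsf P_{\xi_j})$ for each input;
- $(\mathsf A,\mathsf B,\mathsf Z)$ and $(\mathsf C,\mathsf D,\mathsf Z)$ for each step $\mathsf Z=\mathsf{AB}\wedge\mathsf{CD}$;
- the *output triple* $G_j=(\mathsf O,\mathsf X,\mathsf Z_j)$, where $\mathsf Z_j$ is the label of $F_j$.

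The triples are distinct as sets of labels. Those of the first two kinds are collinear for every $\xi$. The determinant of $G_j$ is $F_j(\xi)$, so all triples are collinear at $\xi=0$.

**Lemma 3.1.**

**(i).** Let a number $\lambda_{\mathsf Z}$ be given for each label. Suppose that on each triple these numbers are the values of some linear form at the vectors $\pi_{\mathsf Z}(0)$. Then one linear form works for all labels.

**(ii).** Let $\pi'_{\mathsf Z}=\pi_{\mathsf Z}(0)+\mathcal O(\eta)$ and $0\le\tau\le\eta$. Suppose that under $\pi'$ all non-output triples have determinant $\mathcal O(\tau)$. Then there is $\xi=\mathcal O(\eta)$ such that each $G_j$ has determinant $(1+\mathcal O(\eta))F_j(\xi)+\mathcal O(\tau)$.

*Proof.* For (i), subtract a linear form so that $\lambda$ vanishes at $\mathsf O,\mathsf X,\mathsf Y$. The two triples defining $\mathsf J$ give $\lambda_{\mathsf J}=\lambda_{\mathsf I}=0$. Every later label completes a triple with two earlier, linearly independent points, so its value vanishes too.

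For (ii), apply a linear map within $\mathcal O(\eta)$ of the identity and rescale each vector by $1+\mathcal O(\eta)$. In this way we restore $\mathsf O,\mathsf X,\mathsf Y,\mathsf I$ exactly, give $\mathsf J$ first coordinate $1$, and give the remaining vectors last coordinate $1$. Determinants change by factors $1+\mathcal O(\eta)$.

Let $\xi_j$ be the first coordinate of the $j$-th input vector. We claim that $\pi'_{\mathsf Z}=\pi_{\mathsf Z}(\xi)+\mathcal O(\tau)$ for all labels. For an input this follows from its triple. For a constructed point, the two collinearity equations and the normalization form a uniformly nonsingular linear system, so the claim follows by induction. Applying the claim to $\mathsf Z_j$ finishes the proof. ∎

### 3.2 The identity

Let $A=\mathbb R^3\oplus V_\infty$ with $V_\infty=\mathbb R^6$. Assign distinct rational points of the moment curve $(1,t,\dots,t^5)$ to the labels and the triples, and call them $d_{\mathsf Z}$ and $d_G$. Any six of them are independent. For a label $\mathsf Z$ and a triple $G$, put
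$$a_{\mathsf Z}=\pi_{\mathsf Z}(0)+d_{\mathsf Z},\qquad V_G=\operatorname{span}\big(\{a_{\mathsf Z}:\mathsf Z\in G\}\cup\{d_G\}\big).$$
Then $\dim V_G=4$ and $\dim(V_G\cap V_\infty)=2$. Let $\mathcal G$ consist of the triples and the symbol $\infty$. Two triples share at most two labels, so their spaces together span at least six dimensions. It follows that
$$V_G\to A/V_H\ \text{ has rank at least }2\quad\text{for distinct }G,H\in\mathcal G. \tag{9}$$

We now list the vectors $a_p$. Each comes with a nonempty set $\mathcal G_p\subset\mathcal G$ such that $a_p\in V_G$ for all $G\in\mathcal G_p$.

- **Points.** Take every $a_{\mathsf Z}$. Its set consists of the triples containing $\mathsf Z$.
- **Links.** For each triple $G$, take three vectors of $V_G\cap V_\infty$, each with the set $\{G,\infty\}$.
- **Samples.** For each $G\in\mathcal G$, take $\binom{\dim V_G+1}{2}+1$ vectors of $V_G$, each with the set $\{G\}$.

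Choose the links and samples to be rational and in general position, in the following sense:

- All the $a_p$ are pairwise nonparallel.
- A sample of $G$ lies in no other $V_H$.
- A quadratic form on $V_G$ that vanishes at all samples of $G$, with at most one exception, is zero.

Let $m$ be the total number of vectors, so that $m=\mathcal O(n+N)$ with an absolute constant.

Among the samples of each $G$, select a basis of $V_G$. Call its members *pivots*, and let $\kappa_i\in V_G^*$ be the dual basis. Let $Q$ be the set of all indices that are not pivots. Take $B=\mathbb R^Q$ with standard basis $(b_q)_{q\in Q}$, and $C=\mathbb R^{\mathcal G}$ with standard basis $(g_G)$. Define
$$c_p=\sum_{G\in\mathcal G_p}g_G,\qquad b_i=-\sum_{q\in Q:\,G\in\mathcal G_q}\kappa_i(a_q)\,b_q\quad\text{for a pivot }i\text{ of }G. \tag{10}$$
We have $b_i\neq0$, since otherwise $\kappa_i^2$ would vanish at all samples of $G$ but one. The coefficient of $b_q$ in $\sum_p a_p\otimes b_p\otimes c_p$ is
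$$\sum_{G\in\mathcal G_q}\Big(a_q-\sum_{i\text{ pivot of }G}\kappa_i(a_q)a_i\Big)\otimes g_G=0.$$
Hence (5) holds.

### 3.3 Verification of Condition 2.1

**Lemma 3.2.** Let $\phi,\psi$ be linear maps from $V_G$ to a common space, with $\operatorname{rank}\psi\ge2$. Suppose that $\phi a_p$ and $\psi a_p$ are linearly dependent for all samples of $G$, with at most one exception. Then $\phi=\mu\psi$ for a scalar $\mu$.

*Proof.* In coordinates, the quadratic forms $\phi_i\psi_j-\phi_j\psi_i$ vanish at those samples, so they are zero. We may assume that the linear forms $\psi_1,\psi_2$ are independent. Unique factorization applied to $\phi_1\psi_2=\phi_2\psi_1$ gives $\phi_1=\mu\psi_1$. Then $\phi_j\psi_1=\phi_1\psi_j$ gives $\phi_j=\mu\psi_j$ for all $j$. ∎

**Lemma 3.3.** The identity of Section 3.2 satisfies Condition 2.1.

*Proof.* **Part I: the space $\mathcal U$.** View $W=\sum_p\lambda_pa_p\otimes b_p$ as a matrix with columns in $A$ indexed by $Q$. Define $\Lambda_G:V_G\to V_G$ by $\Lambda_Ga_i=\lambda_ia_i$ on the pivots. Column $q$ is
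$$W_q=\lambda_qa_q-\sum_{G\in\mathcal G_q}\Lambda_Ga_q. \tag{11}$$

Suppose that all columns, except possibly one column $q_0$, lie in a line $\mathbb Ru$. Let $\psi:A\to A/\mathbb Ru$ be the quotient map. Lemma 3.2 gives $\psi\Lambda_G=\mu_G\psi$ on each $V_G$. Subtract $\sum_{G\in\mathcal G_p}\mu_G$ from each $\lambda_p$. These numbers have the form $\ell(c_p)$, so $W$ is unchanged. Now $\lambda_i=0$ for every pivot not parallel to $u$. By (11), we conclude that
$$\lambda\text{ is supported on }q_0\text{ and the at most one index }p\text{ with }a_p\parallel u. \tag{12}$$

With no exceptional column, (12) classifies the rank-one matrices in $\mathcal U$. Taking $W=0$ and $u$ parallel to no $a_p$ proves the first half of (R1). Taking $q_0=p$ and $u=a_p$ proves the last assertion of (R2) for $p\in Q$.

It remains to treat $W=a_i\otimes y+x\otimes b_i$ for a pivot $i$ of $G$. Take $u=a_i$ and define $\phi a=\psi(\Lambda_Ga-\kappa_i(a)x)$. By (10) and (11), we have $\phi a_p=\lambda_p\psi a_p$ for every sample $p\ne i$ of $G$. Lemma 3.2 gives $\phi=\mu\psi$, and evaluation at $a_i$ gives $\psi x=0$. Thus all columns of $W$ lie in $\mathbb Ra_i$, and (12) completes (R2).

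**Part II: the space $\mathcal V$.** Define $\ell_G\in V_G^*$ by $\ell_G(a_i)=\lambda_i$ on the pivots. Row $q$ of $\sum_p\lambda_pb_p\otimes c_p$ is
$$\sum_{G\in\mathcal G_q}\big(\lambda_q-\ell_G(a_q)\big)g_G. \tag{13}$$

Suppose that all rows vanish. After subtracting $\ell(a_p)$ from $\lambda_p$ for a suitable $\ell\in A^*$, we may assume $\ell_\infty=0$. The links show that $\ell_G$ vanishes on $V_G\cap V_\infty$, so it factors through the projection to $\mathbb R^3$. By Lemma 3.1(i), subtracting a further form that vanishes on $V_\infty$ makes every $\lambda_{\mathsf Z}$ zero. Then every $\ell_G$ is zero, and so is $\lambda$. This completes (R1).

For (R3), suppose that all rows except row $q$ vanish. If $q$ is a sample of $G$, its row is a multiple of $g_G$. If $q$ is a link of $G$, the other two links show that $\ell_G=\ell_\infty$ on $V_G\cap V_\infty$. Its row is then a multiple of $g_G+g_\infty$. A map $\Xi$ as in (R3) therefore has every $g_G$ and every $g_G+g_\infty$ as an eigenvector, so it is scalar. ∎

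### 3.4 The universality theorem

The matrices $a_i\otimes c_i$ of the pivots form a basis of
$$\mathcal K=\bigoplus_{G\in\mathcal G}V_G\otimes g_G.$$
The next lemma says that the samples force nearby spaces to keep this shape. Its proof is in Appendix A.

**Lemma 3.4.** Let $\mathcal K'$ be a subspace within $\mathcal O(\eta)$ of $\mathcal K$, and let $0\le\tau\le\eta$. Suppose that for every sample $p$ there are $a'_p=a_p+\mathcal O(\eta)$ and $c'_p=c_p+\mathcal O(\eta)$ with $\operatorname{dist}(a'_p\otimes c'_p,\mathcal K')=\mathcal O(\tau)$. Then $\mathcal K'$ is within $\mathcal O(\tau)$ of a space $\bigoplus_GV'_G\otimes g'_G$, where $V'_G$ and $g'_G$ are within $\mathcal O(\eta)$ of $V_G$ and $g_G$.

Fix $\sigma\in\mathbb Q^r$ and put $w=(1,1,0)\in\mathbb R^3\subset A$. Let $\mathcal T$ be the rational tensor (6) with
$$S=\sum_{j=1}^r\sigma_j\,w\otimes b_{\mathsf Z_j}\otimes g_{G_j}.$$
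For $\xi\in\mathbb R^n$ and $s\ne0$, define
$$\operatorname{err}(\xi,s)=\|\xi\|+|s|+\|F(\xi)/s-\sigma\|.$$

**Theorem 3.5 (Universality).**

**(a).** If $\operatorname{err}(\xi,s)\le\eta$, then $\mathcal T$ is within $\mathcal O(\eta)$ of a sum of $m$ rank-one tensors, each of norm $\Theta(1/|s|)$.

**(b).** If $\mathcal T$ is within $\eta$ of a sum of $m$ rank-one tensors, then there are $\xi,s$ with $\operatorname{err}(\xi,s)=\mathcal O(\eta)$ such that each summand has norm $\Theta(1/|s|)$.

*Proof.* **Proof of (a).** Set $a_{\mathsf Z}(\xi)=\pi_{\mathsf Z}(\xi)+d_{\mathsf Z}$. For a non-output triple, define $V_G(\xi)$ from these vectors as before. The triple stays collinear, so $V_G(\xi)\cap V_\infty$ is a plane that depends smoothly on $\xi$. Keep $V_\infty$ and the spaces of the output triples fixed. Move the links and samples smoothly within their spaces.

Define $b_i(\xi)$ by (10), with one change: for the pivots of $G_j$, use $a_{\mathsf Z_j}(0)$ in place of $a_{\mathsf Z_j}(\xi)$. Since $a_{\mathsf Z_j}(\xi)-a_{\mathsf Z_j}(0)=F_j(\xi)w$, the calculation following (10) gives
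$$\sum_pa_p(\xi)\otimes b_p(\xi)\otimes c_p=\sum_jF_j(\xi)\,w\otimes b_{\mathsf Z_j}\otimes g_{G_j}.$$
Expanding the products, we obtain
$$s^{-1}\sum_p(a_p(\xi)+se_p)\otimes(b_p(\xi)+se_p)\otimes(c_p+se_p)=\mathcal T+\mathcal O(\operatorname{err}(\xi,s)). \tag{14}$$

**Proof of (b).** Apply Lemma 2.2, which gives $s$ and the norms of the summands. Put $\tau=\eta|s|$. Projecting the factors onto $A,B,C$ gives vectors $a'_p,b'_p,c'_p$ within $\mathcal O(\eta)$ of $a_p,b_p,c_p$ such that
$$\sum_pa'_p\otimes b'_p\otimes c'_p=sS+\mathcal O(\tau).$$
Let $\mathcal K'$ be spanned by the matrices $a'_i\otimes c'_i$ of the pivots. The vectors $(b'_q)_{q\in Q}$ form a basis of $B$. Contracting with its dual basis yields
$$\operatorname{dist}(a'_q\otimes c'_q-sS_q,\ \mathcal K')=\mathcal O(\tau)\qquad(q\in Q), \tag{15}$$
where $S_q=\sigma_jw\otimes g_{G_j}$ if $q=\mathsf Z_j$, and $S_q=0$ otherwise.

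Since $S_q=0$ for samples, Lemma 3.4 lets us replace $\mathcal K'$ in (15) by $\bigoplus_GV'_G\otimes g'_G$. Expand the second factor in the basis $(g'_G)$. For $G\in\mathcal G_q$, the coefficient of $g'_G$ in $c'_q$ is $1+\mathcal O(\eta)$. Therefore
$$\begin{aligned}
\operatorname{dist}(a'_q,V'_G)&=\mathcal O(\tau)&&\text{for }G\in\mathcal G_q,\text{ unless }(q,G)=(\mathsf Z_j,G_j)\text{ for some }j,\\
\operatorname{dist}(a'_{\mathsf Z_j}-s\sigma_jw,\ V'_{G_j})&=\mathcal O(\tau)&&\text{for every }j.
\end{aligned} \tag{16}$$

Let $\Pi:A\to\mathbb R^3$ be the projection along $V'_\infty$, and put $\pi'_{\mathsf Z}=\Pi a'_{\mathsf Z}=\pi_{\mathsf Z}(0)+\mathcal O(\eta)$. For a triple $G$, the links and (16) provide two uniformly independent vectors in $V'_G$ whose images under $\Pi$ are $\mathcal O(\tau)$. Since $\dim V'_G=4$, the restriction of $\Pi$ to $V'_G$ is within $\mathcal O(\tau)$ of a map of rank at most two.

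By (16), every non-output triple therefore has determinant $\mathcal O(\tau)$ under $\pi'$. The determinant of $G_j$ is
$$s\sigma_j\det(\pi'_{\mathsf O},\pi'_{\mathsf X},w)+\mathcal O(\tau)=s\sigma_j+\mathcal O(\tau).$$
Lemma 3.1(ii) now gives $\xi=\mathcal O(\eta)$ with $F(\xi)=s\sigma+\mathcal O(\eta|s|)$. ∎

## 4 Exponentially flat valleys

Fix $N\ge1$ and put $M=2^N$. Apply Theorem 3.5 to $F(\xi)=\xi^M$, computed by $N$ squarings, with $\sigma=1$. There are $3N+6$ labels and $6N+4$ triples. Each triple has 3 links and 11 samples, and $\infty$ has 22 samples. Thus
$$m=87N+84.$$
Call the resulting tensor $\mathcal T_N$. For $k>3$, we regard it as a tensor of order $k$ by appending one-dimensional factors. Let $f$ be the objective (1) for $\mathcal T_N$ and $m$, and put $\delta=2k/M$.

**Theorem 4.1.** The tensor $\mathcal T_N$ has border rank $m$, the objective $f$ is everywhere positive, and
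$$\min_{\|x\|\le R}f(x)=\Theta(R^{-\delta})\qquad(R\ge1).$$

*Proof.* Suppose that $f(x)\le\eta^2$. Theorem 3.5(b) gives $\xi=\mathcal O(\eta)$ and $\xi^M/s=1+\mathcal O(\eta)$. Hence $|s|=\mathcal O(\eta^M)$, and each summand has norm $\Omega(\eta^{-M})$. A summand has norm at most $\|x\|^k$, which proves positivity and the lower bound.

Conversely, take $\xi=t$ and $s=t^M$ in Theorem 3.5(a). Balancing each summand over its $k$ factors gives $\|x\|=\mathcal O(t^{-M/k})$ and $f(x)=\mathcal O(t^2)$. This proves the upper bound. Together with Lemma 2.2, it also determines the border rank. ∎

**Corollary 4.2.** The order of approximation of the third-order tensor $\mathcal T_N$ is exactly $2^N=2^{(m-84)/87}$.

*Proof.* Dividing (3) by $t^h$ gives error $\mathcal O(t)$ with summands of norm $\mathcal O(t^{-h})$. The preceding proof forces $h\ge M$. For equality, multiply (14) by $s=t^M$, set $\xi=t$, and replace each factor by its Taylor polynomial of degree $M$. ∎

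**Theorem 4.3.** There is $f_0>0$ such that, for all sufficiently small $\epsilon$,
$$\min\big\{\|x\|:\ f(x)\le f_0,\ \|\nabla f(x)\|^2\le\epsilon\big\}=\Theta\big(\epsilon^{-1/(2+2\delta)}\big).$$

*Proof.* We first show that $\|x\|\,\|\nabla f(x)\|=\Omega(f(x))$ on some sublevel set $\{f\le f_0\}$. This is a standard gradient inequality at infinity, see [17], and we include the argument.

If it fails, then for each $t>0$ there is $x(t)$ with
$$f(x(t))\le t,\qquad\|x(t)\|\,\|\nabla f(x(t))\|\le t\,f(x(t)).$$
By semialgebraic choice we may take $x(t)$ semialgebraic, so it is given by convergent Puiseux series for small $t$. Then $\|x'(t)\|=\mathcal O(\|x(t)\|/t)$, and the chain rule gives $\frac{d}{dt}\log f(x(t))=\mathcal O(1)$. This contradicts $f(x(t))\to0$.

Shrink $f_0$ so that $\|x\|\ge1$ on the sublevel set. Theorem 4.1 gives $\|\nabla f(x)\|=\Omega(\|x\|^{-1-\delta})$ there, which proves the lower bound.

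For the upper bound, let $x$ minimize $f(x)+\sqrt\epsilon\|x\|$. Then $x$ is $\epsilon$-stationary. With $R=\epsilon^{-1/(2+2\delta)}$, Theorem 4.1 bounds the minimum value by $\mathcal O(R^{-\delta})=\mathcal O(\sqrt\epsilon R)$. Hence $\|x\|=\mathcal O(R)$, and $f(x)\le f_0$ for small $\epsilon$. ∎

**Remark 4.4.** Some loss from the exponent $1/2$ is unavoidable in Theorem 4.3. For any polynomial $f$ that is bounded below, $\min_{\|x\|\le R}f-\inf f$ is semialgebraic in $R$ and tends to zero. It is therefore $\mathcal O(R^{-\delta'})$ for some $\delta'>0$, and the last paragraph of the proof applies to $f-\inf f$.

The universality theorem also shows that the optimal value itself is hard to determine. We record this as a by-product, without a claim of priority.

**Corollary 4.5.** Given a rational third-order tensor and $m$, deciding whether $\inf f=0$ in (1) is NP-hard.

*Proof.* For an instance $n_1,\dots,n_l$ of PARTITION, take
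$$F(\xi)=\Big(\xi_1^2,\dots,\xi_l^2,\big(\textstyle\sum_jn_j\xi_j\big)^2\Big),\qquad\sigma=(1,\dots,1,0).$$
If $\operatorname{err}(\xi,s)\to0$, then $\xi/\sqrt s$ accumulates at a sign vector that solves the instance. Conversely, if $\omega$ is such a vector, then $\operatorname{err}(t\omega,t^2)\to0$. By Theorem 3.5, solvability is equivalent to $\inf f=0$.

The tensor can be built in polynomial time. Repeated doubling gives a program of polynomial length whose gates all vanish at $\xi=0$. The links and samples can be chosen one at a time from grids of polynomial size. Indeed, each choice must avoid polynomially many hypersurfaces of degree at most two, in dimension at most six. ∎

## 5 Comparison of different algorithms

We now pass to the symmetric problem (2). We consider SLO with a fixed epoch radius $D$ and any of the subroutines in [1], with negative gradient directions for the line search. Each epoch stays in a ball of radius $D$ about its first point. A TGD step is $y-\alpha\nabla\hat f(y)$ with $0<\alpha\le1/L_1$, where $L_1$ is a Lipschitz constant of $\nabla\hat f$ on that ball. A PGD step is such a step followed by projection onto the ball.

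For BPG, let $h(y)=\beta_1\|y\|^{2k}+\beta_2\|y\|^2$ with $\beta_1,\beta_2>0$, and choose $L$ so that $Lh\pm\hat f$ are convex. The update is
$$\nabla h(y^{t+1})=\nabla h(y^t)-\lambda_t\nabla\hat f(y^t),\qquad0<\lambda_t\le1/L.$$
All of these methods have nonincreasing objective values. Below, constants may also depend on the initial point and on the parameters of the method.

**Theorem 5.1.** Let $k\ge3$ be odd, let $N\ge1$, and put $\delta=2k/2^N$. There are an instance of (2) with $\hat m=2^{k-1}(87N+84)$ and $\inf\hat f=0$, and an initial point, both independent of $\epsilon$, with the following properties as $\epsilon\to0$.

**(i).** Each of these methods travels a distance $\Omega(\epsilon^{-1/(2+2\delta)})$ to reach an $\epsilon$-stationary point. In particular, SLO needs that order of epochs.

**(ii).** PGD, TGD and BPG need $\Omega(\epsilon^{-k/(1+\delta)})$ iterations. After $t\ge1$ iterations, their loss is $\Omega(t^{-1/2^N})$.

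*Proof.* **Proof of (i).** Work in the orthogonal sum of the $k$ factor spaces of $\mathcal T_N$. Let $\hat{\mathcal T}$ be $2^{k-1}$ times the sum of the $k!$ permutations of $\mathcal T_N$. Let $\mathcal W$ be the group of sign vectors $\omega\in\{\pm1\}^k$ with product $1$. Index the components in (2) by $(p,\omega)$, and let $\mathcal X$ be the subspace of points of the form
$$y_{p,\omega}=\big(\omega_1x_p^{(1)},\dots,\omega_kx_p^{(k)}\big).$$
A product $\omega_{j_1}\cdots\omega_{j_k}$ has nonzero average over $\mathcal W$ exactly when all $k$ indices occur with multiplicities of the same parity. Since $k$ is odd, this means that each occurs once. Hence on $\mathcal X$,
$$\hat f(y)=4^{k-1}k!\,f(x),\qquad\|y\|^2=2^{k-1}\|x\|^2.$$

The group $\mathcal W$ acts orthogonally by changing the signs of the $k$ blocks and permuting the components accordingly. This action preserves $\hat f$, and its fixed space is $\mathcal X$. Thus $\nabla\hat f(y)\in\mathcal X$ for $y\in\mathcal X$. The methods form linear combinations of earlier points and gradients, so they stay in $\mathcal X$.

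Start at any point of $\mathcal X$ with sufficiently small loss. Monotonicity and Theorem 4.3 give (i).

**Proof of (ii).** Put $\Phi(y)=\sum_jy_j^{\otimes k}$. It is bounded along the iterates, so Euler's identity and differentiation give
$$\langle y,\nabla\hat f(y)\rangle=2k\langle\Phi(y)-\hat{\mathcal T},\Phi(y)\rangle=\mathcal O(1),\qquad\|\nabla\hat f(y)\|=\mathcal O(\|y\|^{k-1}). \tag{17}$$
The Hessian is $2J^\top J+\mathcal O(\|y\|^{k-2})$, where $J$ is the Jacobian of $\Phi$. Varying the longest component radially shows that $\|J\|\ge k\max_j\|y_j\|^{k-1}$. By Theorem 4.1, a small initial loss makes all iterates large. Therefore $\|\nabla^2\hat f(y)\|=\Omega(\|y\|^{2k-2})$ at every iterate.

For PGD and TGD this gives $\alpha=\mathcal O(\|y\|^{2-2k})$. By (17),
$$\|y-\alpha\nabla\hat f(y)\|^2\le\|y\|^2+\mathcal O(\|y\|^{2-2k}).$$
The projection only takes a convex combination with an earlier iterate. Thus the running maximum of $\|y^t\|^{2k}$ grows by $\mathcal O(1)$ per step.

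For BPG, put $u_t=\|\nabla h(y^t)\|^2=\Theta(\|y^t\|^{4k-2})$. The vector $\nabla h(y)$ equals $y$ times a scalar of order $\|y\|^{2k-2}$. Hence (17) gives
$$u_{t+1}\le u_t+\mathcal O\big(u_t^{(k-1)/(2k-1)}\big).$$
By concavity, $u_t^{k/(2k-1)}=\Theta(\|y^t\|^{2k})$ grows by $\mathcal O(1)$ per step.

In all three cases $\|y^t\|^{2k}=\mathcal O(t)$. The iteration bound follows from (i), and the bound on the loss follows from Theorem 4.1. ∎

**Comparison with the upper bounds.**

| Quantity on problem (2) | Upper bound in [1] | Lower bound, $\delta=2k/2^N$ |
|---|---|---|
| Radius and number of epochs of SLO | $\epsilon^{-1/2}$ | $\epsilon^{-1/(2+2\delta)}$ |
| Iterations of PGD and TGD | $\epsilon^{-k}$ | $\epsilon^{-k/(1+\delta)}$ |

For fixed $k$, the gaps between the exponents decay exponentially in the rank. The same comparison applies to the rate $\epsilon^{-k}$ obtained in [2] for BPG with a kernel of degree $2k$.

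## 6 Conclusion

Third-order tensor decomposition has valleys along which the loss decays with an exponent that is exponentially small in the rank. As a result, the worst-case exponents in the SLO analysis of PGD and TGD are already approached on its first motivating application.

The results have three limits. The constants depend on $N$, and we have not estimated them. For the general CP objective the lower bound covers an entire sublevel set, whereas for the symmetric objective it is proved only for initial points in the subspace $\mathcal X$. For the line search and accelerated subroutines, we show that the exponents of the radius and the number of epochs are sharp, but we do not prove a matching iteration bound.

## A Proof of Lemma 3.4

Write a space $\mathcal K'$ near $\mathcal K$ as the graph of a linear map
$$\phi:\mathcal K\to\mathcal K^\perp=\bigoplus_HV_H^\perp\otimes g_H,$$
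with blocks $\phi_{HG}:V_G\to V_H^\perp$. Let $P$ be the orthogonal projector onto $\mathcal K$. Define the smooth map
$$\Psi\big(\phi,(a'_p,c'_p)_p\big)=\big((I-P-\phi P)(a'_p\otimes c'_p)\big)_p,$$
where $p$ runs over the samples. The hypothesis says that $\Psi=\mathcal O(\tau)$ at a point within $\mathcal O(\eta)$ of the base point $(0,(a_p,c_p)_p)$.

The map $\Psi$ vanishes on the smoothly parametrized family
$$\mathcal K'=\bigoplus_GV'_G\otimes g'_G,\qquad a'_p\in V'_G,\quad c'_p\in\mathbb Rg'_G\quad\text{for each sample }p\text{ of }G. \tag{18}$$
We claim that every vector in $\ker d\Psi$ at the base point is the velocity of a curve in this family.

Let $\Pi_H$ be the orthogonal projector onto $V_H^\perp$. For a sample $p$ of $G$, the linearized equations are
$$\dot\phi_{GG}\,a_p=\Pi_G\dot a_p,\qquad\dot\phi_{HG}\,a_p=\langle\dot c_p,g_H\rangle\,\Pi_Ha_p\quad(H\ne G).$$
By (9) and Lemma 3.2, the second equation gives $\dot\phi_{HG}=\mu_{HG}\Pi_H$ on $V_G$. Since $a_p\notin V_H$, it follows that $\langle\dot c_p,g_H\rangle=\mu_{HG}$ for all samples of $G$.

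Now move $V_G$ with velocity $\dot\phi_{GG}$, and move $g_G$ with velocity $\sum_{H\neq G}\mu_{HG}g_H$. This realizes $\dot\phi$. The remaining components of $\dot a_p$ and $\dot c_p$ lie in $V_G$ and $\mathbb Rg_G$, where (18) allows free motion. This proves the claim.

Restricting the parameters of (18) to a suitable submanifold therefore gives a submanifold $\mathcal M\subset\Psi^{-1}(0)$ whose tangent space at the base point is $\ker d\Psi$. Near that point, $d\Psi$ is uniformly injective on the normal spaces of $\mathcal M$. Taylor expansion at the nearest point of $\mathcal M$ gives
$$\operatorname{dist}(\,\cdot\,,\mathcal M)=\mathcal O(\|\Psi(\cdot)\|).$$
The point of $\mathcal M$ nearest to the given data provides the required $V'_G$ and $g'_G$. ∎
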